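\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sink}{\mathrm{sink}}
\newcommand{\diag}{\mathrm{diag}}
\DeclareMathOperator{\RMS}{RMS}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Sharp costs of sink and diagonal patterns\\ as mechanisms for attention switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head can switch off communication for a token by sending it to a sink or to itself. S\'uken\'ik, L\'opez Amado, Lampert and Mondelli compared the weight-decay costs of these two patterns on a backcopy task, and showed that sinks are cheaper for certain positional embeddings. We determine both optimal costs, over all positional embeddings, up to factors depending only on the vocabulary. For context length $T$, positional dimension $r\ge2$, model dimension $d$ and logit margin $\kappa$, the sink costs $\Theta\bigl(\min_{2\le k\le r}k(1+\kappa T^{2/k}/\sqrt d)\bigr)$ and the diagonal pattern costs $\Theta(1+\kappa T/\sqrt d)$. In fixed dimension the sink therefore costs $\Theta(T^{2/r})$, where the known bounds were $\Omega(T^{1/r})$ and $O(T^{4/(r-2)})$, and it beats the diagonal pattern by an unbounded factor exactly when $r\ge3$. In logarithmic dimension it costs $\Theta(\log T/\log\log T)$. We also strengthen the comparison for a fixed embedding and remove its geometric assumptions. Finally, we prove that the advantage of sinks on this task disappears under rotary embeddings.
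\end{abstract}

\section{Introduction}

The weights of a softmax attention head \cite{vaswani} sum to one, so a token that needs nothing from its context must still attend somewhere. Pretrained transformers often send such tokens to the beginning-of-sequence (BOS) token, forming an \emph{attention sink} \cite{xiao,gu}. The head then works as a switch, active on some tokens and dormant on others \cite{guo}. A dormant token could also avoid communication by attending to itself. This \emph{diagonal} pattern occurs in practice, but less often.

S\'uken\'ik et al.\ \cite{source} explain the imbalance through weight decay. In their backcopy task, some tokens copy their predecessor and the others are dormant. Their Theorem~7.1 bounds the squared weight norm of a sink solution from above and that of a diagonal solution from below. It assumes that the positional vectors are well spread and admit a normalized linear shift. For suitable harmonic embeddings, it gives a sink cost $O(\log T)$ in dimension $\Theta(\log T)$, and $O(T^{4/(r-2)})$ in fixed even positional dimension $r\ge8$, against a diagonal cost $\Theta(T)$.

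This does not determine what a sink costs. In fixed dimension the lower bound in \cite{source} is $\Omega(T^{1/r})$, so the two exponents differ by a factor larger than four. In logarithmic dimension no growing lower bound is given. Moreover, positional embeddings are often learned, in which case each pattern should be allowed the embedding that suits it best. The case of rotary embeddings is also left open. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:fixed} compares the two patterns for an \emph{arbitrary} positional embedding. Under the assumptions of \cite{source}, our bounds imply theirs and reduce the value and MLP cost of the sink from a product of vocabulary size and dimension to a sum.
\item Section~\ref{sec:sharp} contains the main result, Theorem~\ref{thm:main}. It gives matching upper and lower bounds for both patterns over all embeddings, uniformly in the context length, both dimensions and the margin.
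\item Section~\ref{sec:rope} treats rotary embeddings. There the diagonal pattern is never more than a constant factor more expensive than a sink for one more position, and beyond an explicit context length no sink exists.
\end{itemize}

\section{Related work}

\textbf{Attention sinks and diagonal patterns.}
The backcopy task and the active-dormant mechanism originate in \cite{guo}. The necessity of sinks when a head must output zero is studied in \cite{ranmilo,source}. The closest work is \cite{source}, whose model we keep unchanged. We also reuse three of its arguments: diagonal attention forces a monotone function of position, copying forces positions to be separated, and an MLP can be gated by a large shift of its preactivations. Our gate reads a tag written by the sink, an idea taken from \cite{zhang}.

\textbf{Positional selection.}
In fixed dimension, bounded weights cannot single out a position in arbitrarily long contexts \cite{petrov}. The realizability of the previous-token pattern under common encodings is studied in \cite{han}. Rotary embeddings \cite{su} can implement diagonal and previous-token heads \cite{barbero}, and the content of the query can select the offset \cite{singh}. The loss of sinks in rotary models on long inputs is observed and explained geometrically in \cite{wertheimer}. None of these works gives the optimal norm as a function of context length.

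\textbf{Techniques.}
Weight decay on a product of two matrices is a nuclear-norm penalty \cite{kobayashi}. Our geometric lower bound is in the spirit of Dudley's approximation of convex bodies \cite{dudley}, where curvature also halves a packing exponent. Our MLP lower bound measures dimension by estimation error in Gaussian noise, as in \cite{gsv,wu}. Section~\ref{sec:rope} uses a discrete version of a theorem on zeros of trigonometric polynomials \cite{kozma}.

\section{Problem setup}\label{sec:setup}

We write $\norm\cdot$ for the Euclidean norm, and $\norm\cdot_\op$, $\norm\cdot_F$, $\norm\cdot_*$ for the operator, Frobenius and nuclear norms. Logarithms are natural. The following model is that of \cite[Appendix~D.1]{source}.

\textbf{Task.}
There are $C\ge1$ copy-paste tokens, forming a set $\gC$, and $D\ge1$ dormant tokens, forming a set $\gD$. The vectors $h_0$ and $h_i$, $i\in\gC\cup\gD$, are orthonormal in $\R^d$. Put $h_\gC=\sum_{a\in\gC}h_a$ and $h_\gD=\sum_{b\in\gD}h_b$. Let $E$ be an $r$-dimensional subspace orthogonal to all these vectors, so $d\ge r+C+D+1$. For $T\ge3$, a \emph{positional embedding} is any list of unit vectors $p_1,\dots,p_T\in E$. We identify it with the matrix $P$ having these rows. The inputs are all sequences
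\[
x_0=\sqrt d\,h_0,\qquad x_t=\sqrt{d/2}\,(h_{i_t}+p_t)\quad(1\le t\le T),
\]
with $i_1\in\gD$ and $i_2,\dots,i_T\in\gC\cup\gD$. Position $0$ is BOS, and the other positions are called \emph{ordinary}. The target is $x_0$ at BOS, $2x_t$ at a dormant token, and $x_t+x_{t-1}$ at a copy-paste token.

\textbf{Block and routing.}
Let $\RMS(y)=\sqrt d\,y/\norm y$ for $y\ne0$; this map fixes every input. The scores are $S_{ts}=(W_Qx_t)^\top W_Kx_s/\sqrt d$ for $s\le t$. Attention is hard with margin $\kappa>0$: query $t$ selects the key $\pi(t)$ if $S_{t,\pi(t)}\ge S_{ts}+\kappa$ for every other $s\le t$. With $V=W_OW_V$, the block outputs
\[
y_t+g(\RMS(y_t)),\qquad y_t=x_t+Vx_{\pi(t)},\qquad g(z)=\sum_jo_j\,\sigma(w_j^\top z+c_j)+o.
\]
Here $\sigma$ is the ReLU, and the MLP $g$ has any width of at least $r+D+1$. In both patterns, copy-paste tokens select $\pi(t)=t-1$. Dormant tokens select $\pi(t)=0$ in the \emph{sink} pattern and $\pi(t)=t$ in the \emph{diagonal} pattern. A \emph{representation} is a block that follows the pattern and outputs the target on every input.

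\textbf{Cost.}
The biases $c_j$ and $o$ are free, and a block costs
\[
\gR=\norm{W_Q}_F^2+\norm{W_K}_F^2+\norm{W_V}_F^2+\norm{W_O}_F^2+\sum_j\bigl(\norm{o_j}^2+\norm{w_j}^2\bigr).
\]
Let $\gR_\sink(P)$ and $\gR_\diag(P)$ be the infimal costs of the two kinds of representation, with $\inf\emptyset=\infty$. Let $\gR^*_\sink$ and $\gR^*_\diag$ be their infima over all positional embeddings in $E$.

\textbf{Normalized scores.}
Put
\[
\eta=\frac{\kappa}{\sqrt d},\qquad N=\frac1{2\eta}W_K^\top W_Q .
\]
The normalized score $S_{ts}/\kappa$ of an ordinary query equals $(h_{i_s}+p_s)^\top N(h_{i_t}+p_t)$ for $s\ge1$, and $\sqrt2\,h_0^\top N(h_{i_t}+p_t)$ for $s=0$. The required margin is now $1$. By the variational formula for the nuclear norm, the least value of $\norm{W_Q}_F^2+\norm{W_K}_F^2$ for a given $N$ is $4\eta\norm N_*$. Likewise, the least MLP cost obtainable by rescaling neurons is $2\sum_j\norm{o_j}\norm{w_j}$.

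\section{Sink vs.\ diagonal patterns for an arbitrary embedding}\label{sec:fixed}

Call $N$ a \emph{lookback matrix} if, on every input, each copy-paste query gives its predecessor a normalized score at least $1$ above that of every other ordinary key. Define
\begin{align*}
\Lambda(P)&=\inf\{\norm N_*:\ N\text{ is a lookback matrix}\},\\
\Gamma(P)&=\inf\{\norm w:\ w^\top(p_t-p_{t-1})\ge1\text{ for }3\le t\le T\}.
\end{align*}
Thus $\Lambda$ is the price of finding the previous position, and $\Gamma$ is the price of a monotone clock. Every block whose copy-paste tokens select their predecessor costs at least $4\eta\Lambda(P)$, whatever its dormant tokens do. The following result is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Let $P$ be any positional embedding.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every query-key pair with the sink routing extends to a sink representation at an additional cost of at most $U=10r+17D+2C+11$. Moreover,
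\[
4\eta\Lambda(P)\le\gR_\sink(P)\le4\eta\bigl(1+5\sqrt{C+D}\bigr)\Lambda(P)+U.
\]
\item The diagonal pattern satisfies
\[
\gR_\diag(P)\ge8\eta\sqrt{\frac{CD}{C+D}}\;\Gamma(P),\qquad
\Gamma(P)\ge\max\Bigl\{\frac{T-2}2,\ \frac{\sqrt{T(T-1)(T-2)/12}}{\norm P_\op}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

This strengthens Theorem~7.1 of \cite{source}. Applied to the query-key pair constructed there, part (i) replaces the term $(5+25C)(r+D)+27C$ of their upper bound by the smaller quantity $U$. Under their assumption $\norm P_\op^2\le BT/r$, part (ii) gives their lower bound, because $CD/(C+D)\ge\min\{C,D\}/2$. Under the same assumption, with $B$ bounded and $D\ge2$, a term linear in $r$ is necessary (Remark~\ref{rem:frame}).

The saving in (i) comes from giving BOS a non-zero value. The sink then writes one common tag on all dormant tokens, and the MLP reads this tag instead of recognizing $C$ different tokens.

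\textbf{Summary.} The query-key cost of a sink is within a vocabulary-dependent factor of the cost of looking back. Diagonal attention must also pay for a clock, whose norm is at least linear in $T$.

\section{Optimal costs at every context length and dimension}\label{sec:sharp}

We now let each pattern use its best embedding. We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $C$ and $D$.

\begin{theorem}\label{thm:main}
Let $D\ge2$. For all $T\ge3$, $r\ge2$, $d\ge r+C+D+1$ and $\kappa>0$,
\[
\gR^*_\sink\asymp\min_{2\le k\le r}\;k\Bigl(1+\frac{\kappa}{\sqrt d}\,T^{2/k}\Bigr),
\qquad
\gR^*_\diag\asymp1+\frac{\kappa}{\sqrt d}\,T ,
\]
where the minimum is over integers $k$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The integer $k$ is the number of positional dimensions in use. Each of them has a constant price in the value map and the MLP, while using more of them makes positions easier to tell apart. We record three consequences as $T\to\infty$.

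\emph{(i) Fixed dimension.} For fixed $r,d,\kappa$, the sink costs $\Theta(T^{2/r})$ and the diagonal pattern costs $\Theta(T)$. Neither of the exponents $1/r$ and $4/(r-2)$ from \cite{source} is tight.

\emph{(ii) Logarithmic dimension.} For $r,d=\Theta(\log T)$ and fixed $\kappa$, the sink costs $\Theta(\log T/\log\log T)$, and the diagonal pattern costs $\Theta(T/\sqrt{\log T})$.

\emph{(iii) When sinks win.} For $r=2$, the ratio $\gR^*_\diag/\gR^*_\sink$ stays bounded. For $r\ge3$, it tends to infinity if and only if $\kappa T/\sqrt d\to\infty$. In that case a sink on one embedding is eventually cheaper than the diagonal pattern on \emph{every} embedding.

The formula for the sink rests on two results. The first concerns attention alone.

\begin{prop}\label{prop:lookback}
There are absolute constants $c,c'>0$ such that, for all $T\ge3$ and $r\ge2$,
\[
c\min_{2\le k\le r}kT^{2/k}\;\le\;\inf_P\Lambda(P)\;\le\;c'\min_{2\le k\le r}kT^{2/k}.
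\]
\end{prop}

The exponent can be understood as follows. With scores of size $\lambda$, nearest-neighbor search on a sphere resolves distances $\lambda^{-1/2}$. This would give $\lambda^{(r-1)/2}$ positions. Under a causal mask, however, one direction can serve as a clock that penalizes the past linearly, and it then has resolution $\lambda^{-1}$. The total is $\lambda\cdot\lambda^{(r-2)/2}=\lambda^{r/2}$ positions. We attain this count with a single shared matrix, and we prove that no embedding does better.

The lower bound in Proposition~\ref{prop:lookback} does not involve the dormant tokens. Hence, in fixed dimension, the sink is optimal up to constants among \emph{all} ways of routing them. When $d$ is large, attention becomes cheap and a second bound takes over.

\begin{prop}\label{prop:mlp}
Let $D\ge2$. There is an absolute constant $c>0$ such that every sink representation, for any embedding and any MLP width, has cost
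\[
\gR\ge c\,\frac{\log T}{\log(2+1/\eta)}.
\]
\end{prop}

With a sink, the MLP must reproduce the positional vectors of dormant tokens. A rank argument cannot bound the cost of doing so, since a wide MLP can memorize small perturbations of a low-dimensional set cheaply. We show instead that an MLP of cost $\gR$ can only reproduce sets that look $O(\gR)$-dimensional at every scale.

\textbf{Summary.} Both optimal costs are determined up to constants. Three positional dimensions are necessary and sufficient for sinks to win by an unbounded factor.

\section{Rotary embeddings reverse the comparison}\label{sec:rope}

Let $\Phi$ be a direct sum of planar rotations with angles $\theta_j\in[0,\pi]$. In the \emph{rotary} model, $d$ is even and $\Phi$ acts on $\R^d$. The inputs are $x_0=\sqrt d\,h_0$ and $x_t=\sqrt d\,h_{i_t}$, and
\[
S_{ts}=(\Phi^tW_Qx_t)^\top\Phi^sW_Kx_s/\sqrt d .
\]
Targets, routings and costs are as before. We denote the infimal costs at length $T$ by $\gR^{\rm rot}_\sink(T)$ and $\gR^{\rm rot}_\diag(T)$. For comparison, the \emph{sinusoidal} model is that of Section~\ref{sec:setup} with $p_t=\Phi^tp_0$. There $\Phi$ acts on $E$, and the unit vector $p_0$ has a non-zero component in each plane.

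\begin{theorem}\label{thm:rope}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all angles and all $T\ge3$,
\[
\gR^{\rm rot}_\diag(T)\le\sqrt{1+D/C}\;\gR^{\rm rot}_\sink(T+1)+2(C+D).
\]
\item Suppose that all angles are positive and that one is an irrational multiple of $\pi$. Put $H=\sum_j\lceil\pi/\theta_j\rceil$. The rotary model has a diagonal representation for every $T$, and no sink representation for $T>H$. The sinusoidal model has a sink representation for every $T$, and no diagonal representation for $T>H+2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rope}. The usual frequency schedule contains the angle $1$ and satisfies the assumption of (ii). The length $H$ is at least half of the longest wavelength, so (ii) concerns very long contexts, whereas (i) applies at every length.

\textbf{Summary.} On the backcopy task, the growing advantage of sinks is a property of additive embeddings. Under rotary embeddings, a query can shift its target by one position without a clock.

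\section{Concluding remarks}

We have shown that \emph{(i)} the sink--diagonal comparison needs no geometric assumption on the embedding, \emph{(ii)} both optimal costs have explicit orders in all regimes of $T,r,d,\kappa$, and \emph{(iii)} rotary embeddings remove the advantage of sinks on this task.

Like \cite{source}, we consider a single head with hard attention and exact outputs, and we do not analyze training. Our absolute constants are very large and have not been optimized. We also do not treat the clustered task of \cite[Theorem~7.2]{source}. Several questions remain. What is the sharp dependence on $C$ and $D$? Does Proposition~\ref{prop:mlp} hold for $D=1$, or for other routings of dormant tokens? Which tasks favor sinks in rotary models?

\appendix

\section{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Step 1: value map and MLP for the sink.}
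Let $W_V=W_O$ be the orthogonal projector onto the span of $E$ and all token directions, including $h_0$. This costs $2(r+C+D+1)$. After attention, the state is $2x_0$ at BOS, $x_t+x_0$ at a dormant token, and $x_t+x_{t-1}$ at a copy-paste token. The MLP must output $-x_0$, $x_t-x_0$ and $0$, respectively.

Let $u_1,\dots,u_{r+D}$ consist of an orthonormal basis of $E$ and the vectors $h_b$, $b\in\gD$. Put $\lambda=3/\sqrt2$ and $\alpha=1/(\lambda-1)$. Use the $r+D+1$ neurons
\[
H_0(z)=\sigma(\lambda h_0^\top z-\sqrt d),\qquad H_j(z)=\sigma(u_j^\top z+\lambda h_0^\top z-\sqrt d).
\]
Let $I$ be the sum of $H_j-H_0$ over the $D$ indices with $u_j\notin E$, and set
\[
g=\sqrt2\sum_{j=1}^{r+D}u_j(H_j-H_0)-h_0\bigl(\alpha H_0+(2-\alpha)I\bigr).
\]
We check the three cases for $z=\RMS(y_t)$.
\begin{itemize}[leftmargin=*]
\item At a copy-paste token, $z\perp h_0$ and $\norm z=\sqrt d$. All neurons vanish, so $g=0$.
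\item At BOS, $z=x_0$ and all neurons equal $(\lambda-1)\sqrt d$. Hence $g=-x_0$.
\item At a dormant token, $z=(x_t+x_0)/\sqrt2$. Then $H_0=\sqrt d/2$ and $|u_j^\top z|\le\sqrt d/2$, so $H_j-H_0=u_j^\top z$. In particular $I=\sqrt d/2$, and $g=x_t-x_0$.
\end{itemize}
The input weights have norm $\sqrt{11/2}$ for $j\ge1$ and $\lambda$ for $j=0$. Since $2-\alpha<1.11$, the output weights have norm $\sqrt2$ if $u_j\in E$, at most $1.8$ if $u_j\notin E$, and at most $\sqrt{2(r+D)}+1.11D$ for $j=0$. After rescaling the neurons, the MLP costs at most $7r+14D+6\sqrt{r+D}\le8r+15D+9$. Adding the projectors gives $U$.

\emph{Step 2: query-key matrix for the sink.}
The lower bound in (i) follows from the definition of $\Lambda$. For the upper bound, let $N$ be a lookback matrix. Replacing it by $(\mathrm{Id}-h_0h_0^\top)N$, we may assume $h_0^\top N=0$. All normalized scores of ordinary keys lie in $[-\mu,\mu]$, where $\mu=2\norm N_\op$. The unit margin forces $\mu\ge1/2$. Add to $N$ the matrix
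\[
\frac{1+\mu}{\sqrt2}\,h_0(h_\gD-h_\gC)^\top .
\]
Scores of ordinary keys do not change. The score of BOS becomes $1+\mu$ for dormant queries and $-1-\mu$ for copy-paste queries, which gives the sink routing. The added matrix has nuclear norm at most $3\mu\sqrt{(C+D)/2}\le5\sqrt{C+D}\,\norm N_*$. Step~1 completes the proof of (i).

\emph{Step 3: the diagonal pattern.}
As in \cite{source}, fix $t\ge3$ and place the same token at positions $t-1$ and $t$. For $a\in\gC$ and $b\in\gD$, the routing requires
\[
(p_{t-1}-p_t)^\top N(h_a+p_t)\ge1,\qquad(p_t-p_{t-1})^\top N(h_b+p_t)\ge1.
\]
Add these inequalities and average over all $a$ and $b$. The vector $w=\frac12N(h_\gD/D-h_\gC/C)$ is then feasible in the definition of $\Gamma$. Hence $2\Gamma(P)\le\norm N_*\sqrt{1/C+1/D}$, which gives the first inequality of (ii).

For any feasible $w$, the numbers $z_t=w^\top p_t$, $2\le t\le T$, increase by at least $1$ at each step. Therefore $2\norm w\ge z_T-z_2\ge T-2$, and
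\[
\norm P_\op^2\norm w^2\ge\sum_{t=2}^Tz_t^2\ge\frac1{T-1}\sum_{2\le s<t\le T}(z_t-z_s)^2\ge\frac{T(T-1)(T-2)}{12}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Lower bound in Proposition~\ref{prop:lookback}}

Let $N$ be a lookback matrix and fix $a\in\gC$. Consider an input with one dormant token repeated at positions $1,\dots,t$, and with $a$ at position $t+1$. It gives
\begin{equation}\label{eq:chain}
(p_t-p_s)^\top N(h_a+p_{t+1})\ge1\qquad(1\le s<t\le T-1).
\end{equation}
In particular $p_1,\dots,p_{T-1}$ are distinct. We draw two consequences from \eqref{eq:chain}.

\begin{lemma}\label{lem:pack}
A ball of radius $\rho$ contains at most $\exp(5\rho\norm N_*)$ of the points $p_1,\dots,p_{T-1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:chain}, the points $N^\top p_t$ have pairwise distances at least $1/\sqrt2>2/3$. The map $N^\top$ sends the ball to an ellipsoid whose semi-axes $\sigma_i$ sum to $\rho\norm N_*$. Project onto the axes with $\sigma_i\ge1/6$. Distances decrease by at most $1/3$, so they still exceed $1/3$. If no axis remains, there is at most one point. Otherwise, balls of radius $1/6$ around the projected points are disjoint and lie in the projected ellipsoid dilated by $2$. Comparing volumes, their number is at most $\prod_{\sigma_i\ge1/6}12\sigma_i$. The inequality $x\le e^{x/e}$ finishes the proof.
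\end{proof}

\begin{lemma}\label{lem:chain}
Let $r\ge2$ and $\lambda\ge1$. Let $\gE\subset\R^r$ be a centered, possibly degenerate, ellipsoid whose semi-axes sum to at most $r\lambda$. Suppose that unit vectors $p_1,\dots,p_n\in\R^r$ and vectors $u_1,\dots,u_n\in\gE$ satisfy $(p_t-p_s)^\top u_t\ge1$ for all $s<t$. Then
\[
n\le(12000\,\lambda)^{r/2}.
\]
\end{lemma}

\begin{proof}
Let $\omega_r$ be the volume of the unit ball in $\R^r$, with $\omega_0=1$. Increase each semi-axis of $\gE$ by $\lambda$ and dilate the result by $5$. The resulting ellipsoid $\Omega$ contains $2u+v$ for all $u\in\gE$ and $\norm v\le3\lambda$. By the AM--GM inequality, $\vol\Omega\le(10\lambda)^r\omega_r$.

For $w\ne0$, let $\theta_t(w)\in[0,\pi]$ be the smallest angle between $w$ and one of $p_1,\dots,p_t$. It is non-increasing in $t$. We show that each step decreases $\int_\Omega\theta_t$ by a fixed amount. Fix $t\ge2$. Write $u_t=\beta p_t+\tau f$, where $\tau\ge0$ and $f\perp p_t$ is a unit vector. Define
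\[
W=\{\mu u_t+\nu p_t+e:\ 1\le\mu\le2,\ \lambda\le\nu\le2\lambda,\ \norm e\le\sqrt\lambda\}\subset\Omega.
\]

\emph{Step 1: the angle decreases on $W$.}
Let $w\in W$, $s<t$ and $\Delta=p_t-p_s$. Both points are unit vectors, so $\Delta^\top p_t=\norm\Delta^2/2$. Hence
\[
\Delta^\top w\ge1+\lambda\norm\Delta^2/2-\sqrt\lambda\norm\Delta\ge1/2 .
\]
It follows that $\alpha=\theta_t(w)$ is the angle between $w$ and $p_t$. With $\delta=\theta_{t-1}(w)-\alpha>0$, Taylor's inequality gives
\[
\tfrac12\le\norm w\bigl(\cos\alpha-\cos(\alpha+\delta)\bigr)\le\delta\norm w\sin\alpha+\delta^2\norm w/2 .
\]
Here $\norm w\sin\alpha$ is the length of the component of $w$ orthogonal to $p_t$, so it is at most $2\tau+\sqrt\lambda$. Also $\norm w\le2r\lambda+3\lambda\le4r\lambda$. One of the two terms on the right is at least $1/4$, and in either case
\begin{equation}\label{eq:drop}
\delta\ge\frac1{8\sqrt r\,(\tau+\sqrt\lambda)} .
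\end{equation}

\emph{Step 2: the volume of $W$.}
Restrict to $e=xf+e'$ with $|x|\le\sqrt\lambda/2$, $e'\perp p_t,f$ and $\norm{e'}\le\sqrt\lambda/2$. In the plane spanned by $p_t$ and $f$, the $f$-coordinate $\mu\tau+x$ ranges over an interval of length $\tau+\sqrt\lambda$. For each of its values, varying $\nu$ sweeps an interval of length $\lambda$ in the $p_t$-coordinate. Thus
\begin{equation}\label{eq:vol}
\vol W\ge\lambda\,(\tau+\sqrt\lambda)\,(\sqrt\lambda/2)^{r-2}\,\omega_{r-2}.
\end{equation}

\emph{Step 3: summation.}
The parameter $\tau$ cancels in the product of \eqref{eq:drop} and \eqref{eq:vol}. Summing over $t$,
\[
(n-1)\frac{\lambda^{r/2}\,\omega_{r-2}}{2^{r+1}\sqrt r}\le\int_\Omega(\theta_1-\theta_n)\le\pi(10\lambda)^r\omega_r .
\]
Since $\omega_r/\omega_{r-2}=2\pi/r$, we obtain $n\le1+4\pi^2r^{-1/2}(400\lambda)^{r/2}\le29\,(400\lambda)^{r/2}$. The claim follows because $r\ge2$.
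\end{proof}

\begin{proof}[Proof of the lower bound]
Lemma~\ref{lem:pack} with $\rho=1$ gives $\norm N_*\ge\frac15\log(T-1)\ge\frac1{10}\log T$. If $r>\log T$, then $k=\lceil\log T\rceil$ lies in $[2,r]$ and $kT^{2/k}\le2e^2\log T$, so we are done.

If $r\le\log T$, put $\lambda=10\norm N_*/r\ge1$. Let $u_t$ be the projection of $N(h_a+p_{t+1})$ onto $E$. These vectors lie in a centered ellipsoid whose semi-axes sum to at most $\sqrt2\norm N_*\le r\lambda$. By \eqref{eq:chain} and Lemma~\ref{lem:chain},
\[
T^{2/r}/2\le(T-1)^{2/r}\le12000\lambda,
\]
that is, $\norm N_*\ge rT^{2/r}/240000$.
\end{proof}

\subsection{Upper bound in Proposition~\ref{prop:lookback}}

Fix $m=10^9$ and $c_0=1/(3m)$. We first construct a path that takes short steps while keeping indices in the same residue class apart. Its length must be optimal up to a constant factor per dimension, which a cubic grid does not achieve.

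\begin{lemma}\label{lem:path}
For every integer $n\ge0$ and every $0<\epsilon\le c_0$, there are $M\ge(c_0/\epsilon)^n$ points $\xi_1,\dots,\xi_M\in\R^n$ of norm at most $1/2$ such that
\[
\norm{\xi_{i+1}-\xi_i}\le\epsilon,\qquad\norm{\xi_i-\xi_{i'}}\ge4\epsilon\quad\text{if }i\ne i'\text{ and }i\equiv i'\pmod m .
\]
\end{lemma}

\begin{proof}
For $n=0$ take one point. For $n=1$ take $\xi_i=i\epsilon$ for $1\le i\le\lfloor1/(2\epsilon)\rfloor$.

Let $n\ge2$ and $h=m\epsilon/7\le1/21$. Take a maximal $h$-separated subset of the ball of radius $1/4$. The open $h$-balls around its $K$ points cover that ball, so $K\ge(4h)^{-n}\ge\max\{2,(c_0/\epsilon)^n\}$. The covering also shows that the graph joining points at distance at most $2h$ is connected. The vertices of a finite connected graph can be ordered so that consecutive ones have graph distance at most $3$ \cite{sekanina,karaganis}. We may thus list the points as $v_1,\dots,v_K$ with $\norm{v_{j+1}-v_j}\le6h$.

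For $1\le j<K$ and vectors $e_j$ of norm at most $h$, to be chosen, put
\[
\gamma_j(\tau)=(1-\tau)v_j+\tau v_{j+1}+\min\{\tau,1-\tau\}\,e_j\qquad(0\le\tau\le1).
\]
Define $\xi_{(j-1)m+i+1}=\gamma_j(i/m)$ for $0\le i<m$. There are $m(K-1)\ge K$ such points, of norm at most $1/4+h/2\le1/2$. Each $\gamma_j$ is $7h$-Lipschitz and joins $v_j$ to $v_{j+1}$, so consecutive points are at most $7h/m=\epsilon$ apart. It remains to ensure
\begin{equation}\label{eq:sep}
\norm{\gamma_j(\tau)-\gamma_{j'}(\tau)}\ge28h/m\qquad\text{for }j'<j\text{ and }\tau\in\{0,\tfrac1m,\dots,\tfrac{m-1}m\}.
\end{equation}
If $\min\{\tau,1-\tau\}\le1/28$, the two points are within $h/4$ of two distinct net points, so \eqref{eq:sep} holds. It also holds if $\norm{v_j-v_{j'}}>15h$. By a volume comparison, for each $j$ this leaves at most $31^n$ indices $j'$.

Choose $e_1,e_2,\dots$ in order. Each remaining pair $(j',\tau)$ excludes $e_j$ from a ball of radius at most $28\cdot28h/m$. The excluded fraction of the ball of radius $h$ is therefore at most
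\[
m\,(31\cdot784/m)^n\le24304^2/m<1 .
\]
Hence a valid $e_j$ always exists.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $2\le k\le r$. We construct an embedding in a $k$-dimensional subspace of $E$, identified with $\mathbb C\times\R^{k-2}$, such that
\begin{equation}\label{eq:upper}
\Lambda(P)\le18m^2\,kT^{2/k}.
\end{equation}

\emph{Step 1: layers.}
Put $\epsilon=c_0T^{-1/k}$ and apply Lemma~\ref{lem:path} with $n=k-2$. Traverse the path forward, then backward, then forward again, and so on. Each traversal has $M$ entries and is called a layer. Let $\chi_t$ be the $t$-th entry, and let $\ell_t=\lfloor(t-1)/M\rfloor$ be its layer. The first entry of a layer repeats the last entry of the previous one. For $t\le T$ we have $\ell_t\le T/M\le T^{2/k}=c_0^2/\epsilon^2$.

\emph{Step 2: the clock.}
Let $\beta=1/(2m)$ and $\psi(\vartheta)=1-\cos\vartheta+\beta\sin\vartheta$. On $[0,\pi/m]$, this function is increasing and convex, with $\psi(0)=0$ and $\psi(\vartheta)\ge\beta\vartheta$. Hence there is $\zeta\in(0,6m\epsilon^2]$ with $\psi(\zeta)=3\epsilon^2$. Since $\ell_t\zeta\le6mc_0^2\le\pi/m$, convexity gives
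\begin{equation}\label{eq:near}
\psi(\ell\zeta)\ge3\ell\epsilon^2\qquad\text{for integers }0\le\ell\le\ell_T .
\end{equation}
If $\vartheta$ is at distance at least $\pi/m$ from $2\pi\mathbb Z$, then $x=|\sin(\vartheta/2)|\ge1/m$, and so
\begin{equation}\label{eq:far}
\psi(\vartheta)\ge2x(x-\beta)\ge m^{-2}\ge9\epsilon^2 .
\end{equation}

\emph{Step 3: the embedding.}
Put
\[
\rho_t=\sqrt{1-\norm{\chi_t}^2},\qquad\phi_t=2\pi t/m+\ell_t\zeta,\qquad p_t=(\rho_te^{\mathrm i\phi_t},\chi_t).
\]
Let $R$ multiply the complex coordinate by $(1+\mathrm i\beta)e^{-2\pi\mathrm i/m}$, fix $\R^{k-2}$, and vanish on the orthogonal complement. Then $\norm R_*\le2k$. For $s\le t$, direct computation gives
\[
L_{st}:=1-p_s^\top Rp_t=\tfrac12\norm{\chi_s-\chi_t}^2+\tfrac12(\rho_s-\rho_t)^2+\rho_s\rho_t\,\psi\Bigl(\frac{2\pi(t-1-s)}m+(\ell_t-\ell_s)\zeta\Bigr).
\]
Since $\norm{\chi_t}\le1/2$, we have $3/4\le\rho_s\rho_t\le1$ and $(\rho_s-\rho_t)^2\le\norm{\chi_s-\chi_t}^2/3$.

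\emph{Step 4: the margins.}
Fix $t\ge2$ and $1\le s\le t$ with $s\ne t-1$. If $s\not\equiv t-1\pmod m$, which includes $s=t$, then \eqref{eq:far} gives $L_{st}\ge6\epsilon^2$. If $s\equiv t-1\pmod m$, then $s<t-1$, and the argument of $\psi$ reduces to $(\ell_t-\ell_s)\zeta$. For such $s$ we distinguish two cases.
\begin{itemize}[leftmargin=*]
\item Suppose $\ell_t=\ell_{t-1}$. Then $L_{t-1,t}\le\frac23\epsilon^2$. If $\ell_s=\ell_t$, then $\norm{\chi_s-\chi_t}\ge4\epsilon-\epsilon$, so $L_{st}\ge\frac92\epsilon^2$. If $\ell_s<\ell_t$, then \eqref{eq:near} gives $L_{st}\ge\frac94\epsilon^2$.
\item Suppose $\ell_t=\ell_{t-1}+1$. Then $\chi_t=\chi_{t-1}$ and $L_{t-1,t}\le3\epsilon^2$. If $\ell_s=\ell_{t-1}$, then $\norm{\chi_s-\chi_t}\ge4\epsilon$, so $L_{st}\ge8\epsilon^2$. If $\ell_s\le\ell_t-2$, then \eqref{eq:near} gives $L_{st}\ge\frac92\epsilon^2$.
\end{itemize}
In all cases $L_{st}\ge L_{t-1,t}+\epsilon^2$. Thus $R/\epsilon^2$ is a lookback matrix, which proves \eqref{eq:upper}.
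\end{proof}

\subsection{Proof of Proposition~\ref{prop:mlp}}

\begin{lemma}\label{lem:one}
Every sink or diagonal representation has $\gR\ge1$.
\end{lemma}

\begin{proof}
Place a copy-paste token at position $3$ and change the token at position $2$. Both $x_2$ and the target at position $3$ move by a distance $\sqrt d$. The state $y_3$ moves by at most $\norm V_\op\sqrt d$, and $\RMS(y_3)$ moves by at most $2\sqrt d$. Hence $1\le\norm V_\op+2\sum_j\norm{o_j}\norm{w_j}\le\gR$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $D\ge2$ and consider a sink representation of cost $\gR$. There is a set $J\subset\{1,\dots,T-1\}$ with $|J|\ge T/3$ such that, for every random pair $(s,t)\in J^2$, the matrix $\Sigma=\E(p_t-p_s)(p_t-p_s)^\top$ satisfies
\[
\tr\Sigma\le4\gR\,\norm\Sigma_\op .
\]
\end{lemma}

\begin{proof}
Put $v=Vh_0$. A dormant token $b$ at position $t$ has post-attention state $\sqrt d\,\bar y_{t,b}$, where $\bar y_{t,b}=(h_b+p_t)/\sqrt2+v$. Fix two distinct dormant tokens. At each position their vectors $\bar y$ are at distance $1$, so at least one has norm at least $1/2$. Hence, for one of the two tokens, $\bar y_t:=\bar y_{t,b}$ has norm at least $1/2$ on a set $J$ of at least $(T-1)/2\ge T/3$ positions $t\le T-1$.

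For $s,t\in J$, put $\Delta=\bar y_t-\bar y_s=(p_t-p_s)/\sqrt2$ and $z_t=\bar y_t/\norm{\bar y_t}$. The target forces $g(\sqrt d\,z_t)=x_t-Vx_0$, so $g(\sqrt d\,z_t)-g(\sqrt d\,z_s)=\sqrt d\,\Delta$. Take the inner product with $\Delta$. Since $\sigma$ is $1$-Lipschitz,
\begin{equation}\label{eq:selfrep}
\norm\Delta^2\le\sum_j|o_j^\top\Delta|\;|w_j^\top(z_t-z_s)| .
\end{equation}

We now control the normalization. Write $v=\norm v\hat v$ with $\hat v$ a unit vector. As $\bar y_t-v$ is a unit vector, $\norm{\bar y_t}^2-\norm{\bar y_s}^2=2v^\top\Delta$. Also $\norm v\le\norm{\bar y_t}+1\le3\norm{\bar y_t}$, and likewise for $s$. Therefore $\bigl|\norm{\bar y_t}-\norm{\bar y_s}\bigr|\le3|\hat v^\top\Delta|$. The identity
\[
z_t-z_s=\frac{\Delta+(\norm{\bar y_s}-\norm{\bar y_t})z_s}{\norm{\bar y_t}}
\]
then yields $|w_j^\top(z_t-z_s)|\le2|w_j^\top\Delta|+6\norm{w_j}\,|\hat v^\top\Delta|$. Insert this into \eqref{eq:selfrep}, take expectations and apply the Cauchy--Schwarz inequality. We get
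\[
\tr\Sigma\le8\sum_j\norm{o_j}\norm{w_j}\,\norm\Sigma_\op\le4\gR\norm\Sigma_\op.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
Let $X$ be uniform on the distinct points $p_t$, $t\in J$. For $\gamma>0$, let $Y_\gamma=\sqrt\gamma X+Z$, where $Z$ is an independent standard Gaussian vector. Put $\Sigma_\gamma=\E\operatorname{Cov}(X\mid Y_\gamma)$. We use the identity of Guo, Shamai and Verd\'u \cite{gsv}: for any random vector $X$ with finite second moment, the mutual information satisfies
\[
I(X;Y_\gamma)=\frac12\int_0^\gamma\tr\Sigma_\tau\,d\tau .
\]

The conditional mean is at least as accurate as $Y_\gamma/\sqrt\gamma$ in every direction, so $\norm{\Sigma_\gamma}_\op\le1/\gamma$. Let $X'$ be a conditionally independent copy of $X$ given $Y_\gamma$. Then $\E(X-X')(X-X')^\top=2\Sigma_\gamma$. Lemma~\ref{lem:rank} and $\norm X=1$ give
\[
\tr\Sigma_\gamma\le\min\{1,4\gR/\gamma\}.
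\]
Set $\rho=\min\{1,\eta\}$ and $\gamma=8\gR/\rho^2$. Integration yields
\[
I(X;Y_\gamma)\le2\gR\bigl(1+\log(2/\rho^2)\bigr).
\]

Moreover $\tr\Sigma_\gamma\le\rho^2/2$. By Markov's inequality, with probability at least $1/2$ the point $X$ lies in the ball of radius $\rho$ around $\E[X\mid Y_\gamma]$. Since $4\eta\norm N_*\le\gR$, Lemma~\ref{lem:pack} shows that this ball contains at most $e^{5\gR/4}$ of the points. Conditioning on whether $X$ lies in the ball bounds the conditional entropy:
\[
H(X\mid Y_\gamma)\le\log2+\tfrac54\gR+\tfrac12\log|J| .
\]
As $\log|J|=I(X;Y_\gamma)+H(X\mid Y_\gamma)$, we conclude that
\[
\tfrac12\log(T/3)\le\log2+\tfrac54\gR+2\gR\bigl(1+\log(2/\rho^2)\bigr).
\]
By Lemma~\ref{lem:one}, the additive constants are $O(\gR)$. Hence $\log T=O\bigl(\gR\log(2+1/\eta)\bigr)$.
\end{proof}

\begin{remark}\label{rem:frame}
Suppose $D\ge2$ and $\norm P_\op^2\le BT/r$. For $t$ uniform on $J$, we have $\norm{\E p_tp_t^\top}_\op\le3B/r$, and hence $\norm{\E p_t}^2\le3B/r$. Lemma~\ref{lem:rank}, applied to two independent uniform indices, gives $1-3B/r\le12\gR B/r$. Thus $\gR_\sink(P)\ge(r/B-3)/12$.
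\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{1. Sink upper bound.}
For $2\le k\le r$, take the embedding of \eqref{eq:upper}. Apply Theorem~\ref{thm:fixed}(i) with $E$ replaced by the $k$-dimensional subspace containing it. The cost is $O(k+\eta kT^{2/k})$, with a constant depending only on $C$ and $D$.

\textbf{2. Sink lower bound.}
Consider a sink representation of cost $\gR$ for any embedding. Let $k_1$ minimize $kT^{2/k}$ over $2\le k\le r$, let $G$ be the minimum, and put
\[
k_0=\max\Bigl\{2,\Bigl\lceil\frac{2\log T}{\log(2+1/\eta)}\Bigr\rceil\Bigr\}.
\]
Proposition~\ref{prop:lookback} gives $\eta G=O(\gR)$. Proposition~\ref{prop:mlp} and Lemma~\ref{lem:one} give $k_0=O(\gR)$. It therefore suffices to find $2\le k\le r$ with $k(1+\eta T^{2/k})\le2k_0+2\eta G$. If $k_1\le k_0$, take $k=k_1$. Otherwise $k_0<k_1\le r$, and we take $k=k_0$. Indeed, $T^{2/k_0}\le2+1/\eta$ and $k_0\le G$, so
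\[
k_0(1+\eta T^{2/k_0})\le2k_0+2\eta k_0\le2k_0+2\eta G.
\]

\textbf{3. Diagonal lower bound.}
Theorem~\ref{thm:fixed}(ii) gives $\gR^*_\diag=\Omega(\eta T)$, and Lemma~\ref{lem:one} gives $\gR^*_\diag\ge1$.

\textbf{4. Diagonal upper bound.}
Take orthonormal vectors $e_1,e_2\in E$, and put
\[
p_t=\frac t{2T}e_1+(-1)^t\rho_te_2,\qquad\rho_t=\sqrt{1-\frac{t^2}{4T^2}},\qquad
N=-2e_2e_2^\top+2Te_1(2h_\gC+5h_\gD)^\top .
\]
BOS has normalized score $0$. An ordinary key $s$ has score $2(-1)^{t-s+1}\rho_s\rho_t+Ks$, where $K=2$ for copy-paste queries and $K=5$ for dormant queries. Note that $3/4\le\rho_s\rho_t\le1$.

A copy-paste query gives at least $2t-\frac12$ to its predecessor, at most $2t-\frac32$ to itself, and at most $2t-2$ to all earlier keys. A dormant query gives at least $5t-2$ to itself and at most $5t-3$ to all earlier keys. This is the diagonal routing.

Let $W_V=W_O$ project onto the span of $e_1,e_2$ and the $h_i$, $i\in\gC\cup\gD$, and let $g=0$. All targets are met, at a cost of at most $4\eta(2+10T\sqrt{C+D})+2(C+D+2)$. \qed

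\section{Proofs for Section~\ref{sec:rope}}\label{app:rope}

The next lemma is a discrete analogue of the result of \cite{kozma}.

\begin{lemma}\label{lem:sign}
Suppose all angles are positive. For any vectors $u,v$, the sequence $u^\top\Phi^tv$ is not positive at $H+1$ consecutive integers $t$.
\end{lemma}

\begin{proof}
Let $n_j=\lceil\pi/\theta_j\rceil$. The points $e^{\mathrm il\theta_j}$, $0\le l\le n_j$, advance along the circle by steps of at most $\pi$ and by at least $\pi$ in total. They lie in no open half-plane bounded by a line through $0$, so their convex hull contains $0$. Hence some non-zero polynomial with non-negative coefficients and degree at most $n_j$ vanishes at $e^{\pm\mathrm i\theta_j}$. The product $Q$ of these polynomials has non-negative coefficients and degree at most $H$, and $Q(\Phi)=0$. Thus $u^\top\Phi^tQ(\Phi)v=0$ is a non-trivial non-negative combination of $H+1$ consecutive terms.
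\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rope}]
In the rotary model, any query-key pair with the diagonal routing extends to a representation at an additional cost $2(C+D)$. It suffices to let $W_V=W_O$ project onto the ordinary token directions and to take $g=0$.

\emph{(i)} Take a sink representation for length $T+1$. Choose $a^*\in\gC$ minimizing $\norm{W_Qh_{a^*}}$. Define
\[
W_Q'h_a=W_Qh_a\quad(a\in\gC),\qquad W_Q'h_b=\Phi W_Qh_{a^*}\quad(b\in\gD),
\]
and let $W'_Q$ vanish on the orthogonal complement of these directions. Keep $W_K$. Copy-paste queries are unaffected. A dormant query at $t\le T$ now gives each key $s\le t$ the score that $a^*$ would give it from position $t+1$. It therefore selects $t$ with margin $\kappa$.

We have $\norm{W_Q'}_F^2\le(1+D/C)\norm{W_Q}_F^2$. After rescaling $W'_Q$ and $W_K$ by reciprocal factors, the pair costs
\[
2\norm{W_Q'}_F\norm{W_K}_F\le\sqrt{1+D/C}\,\bigl(\norm{W_Q}_F^2+\norm{W_K}_F^2\bigr).
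\]

\emph{(ii), rotary model.}
Let $u$ be a unit vector in a plane whose angle $\theta$ is an irrational multiple of $\pi$. Give every ordinary token the key $u$, and give BOS the key $0$. Use the query $\lambda u$ for dormant tokens and $\lambda\Phi^{-1}u$ for copy-paste tokens. Their scores on ordinary keys are $\lambda\cos((t-s)\theta)/\sqrt d$ and $\lambda\cos((t-1-s)\theta)/\sqrt d$, respectively. Since $\cos(n\theta)<1$ for every integer $n\ne0$, a large enough $\lambda$ gives the diagonal routing.

For a sink, repeat one dormant token at all positions. Let $q$ and $k$ be its query and key, and let $k_0$ be the key of BOS. Preferring BOS to position $1$ requires $(k_0-\Phi k)^\top\Phi^tq>0$ for $1\le t\le T$. Lemma~\ref{lem:sign} gives $T\le H$.

\emph{(ii), sinusoidal model.}
The unit vectors $p_t$ are distinct, so $p_s^\top\Phi^{-1}p_t=p_s^\top p_{t-1}$ is uniquely maximized at $s=t-1$. Hence $\Lambda(P)<\infty$, and Theorem~\ref{thm:fixed}(i) provides a sink. By Theorem~\ref{thm:fixed}(ii), a diagonal representation requires a vector $w$ with $w^\top\Phi^t(p_0-\Phi^{-1}p_0)>0$ for $3\le t\le T$. Lemma~\ref{lem:sign} gives $T-2\le H$.
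\end{proof}

\end{document}
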